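# THE EXACT ASYMPTOTIC COST OF OBSERVATION AND SAMPLING ERROR IN SPARSE SUPPORT RECOVERY WITH A FIXED NUMBER OF ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise can enter a compressed sensing system before the projections are formed (observation error) or afterwards (sampling error). We determine the exact asymptotic cost of each when $m$ samples are taken in a fixed number $R$ of adaptive rounds. The signal has $k$ non-zero entries out of $n$, each of magnitude at least one. The noise is Gaussian with a fixed per-sample signal to noise ratio $\gamma$, the sampling rows have unit energy on average, and both $k$ and $n/k$ tend to infinity. The minimax fraction of support errors is then $\max\{1-m/m^*,0\}+o(1)$ for an explicit $m^*$. Under observation error,

$$m^*=2Rk\left(\frac{\log(n/k)}{R!\,\log(1+\gamma)}\right)^{1/R}.$$

Under sampling error of equal power, $m^*$ is the same for $R=1$ and is strictly smaller, by a factor of at most two, for every $R\ge2$. The lower bound holds for all adaptive designs. The factor $R!$ is gained by locating different entries at different speeds.

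***Index Terms*** — compressed sensing, adaptive sampling, noise folding, support recovery, sensor networks

## 1. INTRODUCTION

A $k$-sparse signal $x\in\mathbb R^n$ can be stably reconstructed from $\mathcal O(k\log(n/k))$ linear projections chosen in advance [1, 2]. In a sensor network [3], these projections suffer two kinds of noise. Each sensor misreads its own entry of $x$, and each projection is corrupted again on its way to the receiver.

Reeves and Gastpar [4] asked how the two kinds differ. For a Gaussian sampling matrix and a known support, they found observation noise to be the milder one when $m<n$, with a gap that closes as $k/n\to0$. The near equivalence of the two in this limit is now known as noise folding [5]. Later work gave bounds for support recovery under both models [6]. It also related support recovery to multiple access coding [7], studied the tradeoff between sampling rate and distortion [8], and identified $2k\log(n/k)/\log(1+\gamma)$ as a sharp threshold for very sparse binary signals and Gaussian matrices [9].

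A receiver that can talk back to the sensors needs far fewer samples. For the $\ell_2/\ell_2$ approximation criterion, Indyk, Price and Woodruff [10] showed that $\mathcal O(k\log\log(n/k))$ adaptive samples suffice; see also [11]. Price and Woodruff [12] proved that $R$ rounds require at least of order $R(\log n)^{1/R}$ samples when $k=1$. The closest work to ours is that of Kamath and Price [13]. For constant $R$, they give an upper bound of order $k(\log(n/k))^{1/R}\log^*k$, and a lower bound of order $k(\log(n/k))^{1/R}$ for $k<2^{(\log(n/k))^{1/R}}$. The energy needed for adaptive sensing is studied in [14, 15]. These sample bounds leave constant factors open, so they cannot compare the two kinds of noise.

This paper makes that comparison for support recovery with optimally designed samples. We treat real signals whose non-zero entries have magnitude at least one, and we hold the number of rounds and the per-sample signal to noise ratio (SNR) fixed. Growing $R$, and amplitudes that can approach zero, are not covered.

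In Section 2, we state the limiting distortion for any mixture of the two noises. With one round they cost the same. With two or more, observation noise is strictly worse, which is the opposite of the ordering found in [4] for a fixed random matrix.

In Section 3, we prove a strong converse for all schemes. It needs only $k\to\infty$ and $n/k\to\infty$. In Section 4, we construct a scheme that meets it.

### 1.1. Sampling Model

Let $\mathcal X$ be the set of $x\in\mathbb R^n$ whose support $K$ has size $k$ and which satisfy $|x_i|\ge1$ on $K$. In round $r=1,\dots,R$ the receiver obtains

$$y_r=\Phi_r(x+w_o)+w_{s,r}.\tag{1}$$

The observation error $w_o\sim\mathcal N(0,\sigma_o^2I)$ is the same in every round. The sampling errors $w_{s,r}\sim\mathcal N(0,\sigma_s^2I)$ are independent of each other and of $w_o$. The matrix $\Phi_r$ and its number of rows $m_r$ may depend on the earlier samples and on an independent random seed. On every run we require

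$$\sum_r m_r\le m,\qquad \sum_r\|\Phi_r\|_F^2\le m.\tag{2}$$

Thus the energy budget is one unit per sample, as in [4]. A *scheme* consists of such a sampling rule and an estimator.

Logarithms are natural. We write

$$\Omega=k/n,\qquad L=\log(n/k),\qquad\lambda=L^{1/R},\qquad\sigma_o^2=\nu_o\Omega,\qquad\sigma_s^2=\nu_s\Omega .$$

A random unit row collects signal power $\Omega$ from $k$ entries of unit magnitude, so the per-sample SNR is $1/\nu$, where $\nu=\nu_o+\nu_s$. All limits are taken as $k\to\infty$ and $n/k\to\infty$, with $R\ge1$ and $\nu_o,\nu_s\ge0$ fixed and $\nu>0$. "With high probability" (w.h.p.) means with probability tending to one.

Under the *flat prior*, $K$ is uniform and the entries of $x_K$ are independent uniform signs. We consider two distortions, each minimized over all schemes:

$$D_{\rm supp}=\inf\,\sup_{x\in\mathcal X}\frac1kE|K\triangle\hat K|,\qquad D_{\rm mse}=\inf\frac1kE\|x-\hat x\|^2 .$$

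In $D_{\rm mse}$ the signal is drawn from the flat prior.

## 2. OPTIMAL DISTORTION WITH R ROUNDS OF SAMPLING

Both distortions are governed by a single threshold.

**Definition 1.** *Let*

$$C_R=\max_{t_r>0,\ \sum_r t_r=1}\ t_1\cdots t_R\,\log\left(1+\frac1{\nu_o+t_1\nu_s}\right),\qquad m^*=2k\left(\frac{L}{R!\,C_R}\right)^{1/R}.\tag{3}$$

The maximum exists because, for $R\ge2$, the objective tends to zero at the boundary of the simplex.

**Theorem 1.** *In the setting of Section 1.1, suppose that $m/m^*\to\tau\in(0,\infty)$.*

*(a) Both $D_{\rm supp}$ and $D_{\rm mse}$ converge to $\max\{1-\tau,0\}$.*

*(b) If $\tau<1$, every scheme has $P(\hat K=K)\to0$ under the flat prior. If $\tau>1$ and also $\log k=o(L^{1/R})$, some scheme has $P(\hat K=K)\to1$ uniformly over $\mathcal X$.*

The proof occupies Sections 3 and 4. For $R=1$, the threshold is the familiar one from [9].

To compare the noises, let $m_o^*$ and $m_s^*$ be the thresholds for $(\nu_o,\nu_s)=(1/\gamma,0)$ and $(0,1/\gamma)$ respectively.

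**Theorem 2.** *For every $\gamma>0$,*

$$m_o^*=2Rk\left(\frac{L}{R!\log(1+\gamma)}\right)^{1/R}.$$

*If $R=1$ then $m_s^*=m_o^*$. If $R\ge2$ then*

$$1<\left(\frac{\log(1+R\gamma)}{\log(1+\gamma)}\right)^{1/R}\le\frac{m_o^*}{m_s^*}\le e^{H(1/R)}\le2,\tag{4}$$

*where $H(p)=-p\log p-(1-p)\log(1-p)$. The ratio tends to $e^{H(1/R)}$ as $\gamma\to0$ and to one as $\gamma\to\infty$.*

*Proof of Theorem 2.* Under observation noise the maximum in (3) is $C_o=R^{-R}\log(1+\gamma)$. The case $R=1$ is immediate. For $R\ge2$, the maximum under sampling noise is

$$C_s=\max_{0<t<1}\ t\left(\frac{1-t}{R-1}\right)^{R-1}\log(1+\gamma/t),$$

and $m_o^*/m_s^*=(C_s/C_o)^{1/R}$. Taking $t=1/R$ gives the lower bound.

Concavity gives $t\log(1+\gamma/t)\le\log(1+\gamma)$. Hence $C_s/C_o\le R^R/(R-1)^{R-1}=e^{RH(1/R)}$, and this is approached by letting $\gamma\to0$ and then $t\to0$. Finally, $\log(1+\gamma/t)\le\log(1+\gamma)+\log(1/t)$ gives $C_s\le C_o+1/e$, which settles the limit $\gamma\to\infty$. □

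### 2.1. Interpretation of the Threshold

The following heuristic is not used in the proofs. Say that a non-zero entry is at *level* $\ell$ if its set of possible locations has been reduced by a factor $e^{\ell}$. A row concentrated on that set gains a factor $e^\ell$ in SNR. The entries at levels up to $\ell$ can therefore share about $\ell/2$ nats per sample.

Let $\ell_r(p)$ be the level after round $r$ of the entry at quantile $p$. Round $r\ge2$ imposes

$$k\int_0^p\ell_r(p')\,dp'\le\frac{m_r}2\,\ell_{r-1}(p).$$

Full recovery means $\ell_R\equiv L$. Working backwards, the least demanding profile has $\ell_r(p)$ proportional to $p^{R-r}/(R-r)!$. The first round pays for the integral of $\ell_1$, which gives the factor $R!$.

Only the first round is sensitive to constant factors in the SNR. Against sampling noise, almost all the energy can be spent there. Observation noise is amplified along with the signal, so this does not help.

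The gap in (4) comes entirely from this freedom. If every row is limited to unit norm, Lemma 1 below holds with $\gamma_1=1/\nu$, and the converse gives $m_o^*$ for sampling noise as well.

## 3. LIMITS ON THE RECOVERY OF K BY ANY SCHEME

Throughout this section, $x$ has the flat prior and $m/m^*\to\tau\in(0,\infty)$, so $m=\Theta(k\lambda)$. The estimate satisfies $|\hat K|\le Bk$ for a constant $B$. All bounds are uniform over schemes, so we may condition on the seed. By appending zero rows, we may assume $\sum_r m_r=m$.

As in [12, 13], we bound what one round can learn in terms of what the previous round learned. To obtain the exact threshold, we follow the whole distribution of levels across the entries.

We begin by whitening the noise. Let $\gamma_1=1/(\nu_o+\nu_sm_1/m)$. If $m_1=0$, terms with a factor $m_1$ are read as zero.

**Lemma 1.** *The samples (1) can be computed, round by round, from samples $\tilde y_r=\Psi_rx+z_r$. Here $\Psi_r$ has $m_r$ rows and is determined by $\tilde y_1,\dots,\tilde y_{r-1}$, and $z_r$ is standard Gaussian given $x$ and those samples. Moreover,*

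$$\|\Psi_1\|_F^2\le\frac{m_1\gamma_1}{\Omega},\qquad\sum_r\|\Psi_r\|_F^2\le\frac m{\nu\Omega}.\tag{5}$$

*Proof.* The noise in the $i$th sample is the inner product of $(\sigma_o\phi_i,\sigma_se_i)$ with one standard Gaussian vector in $\mathbb R^{n+m}$, where $\phi_i$ is the $i$th row. Apply the Gram–Schmidt procedure to these vectors in order, and apply the same operations to the samples and rows.

Given $x$, each resulting unit vector is determined by the Gaussian vector's projections on the previous ones, and is orthogonal to them. The new noises are therefore i.i.d. standard Gaussian. A linearly dependent vector gives a redundant sample, which we replace by independent noise and a zero row.

For the stacked matrices, $\|\Psi\|_F^2=\sum_i f(a_i)$, where the $a_i$ are the eigenvalues of $\Phi\Phi^T$ and $f(a)=a/(\sigma_o^2a+\sigma_s^2)$, with $f(0)=0$. The same identity holds for the first round alone. Since $f$ is concave and nondecreasing, (5) follows from (2). □

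A uniform support can be generated by choosing $k$ disjoint blocks of size $N=\lfloor n/k\rfloor$ at random, and then one uniform index $i_j$ from each block $j$. We condition on the blocks. The parts of $x$ in different blocks are then independent. We write $x_J$ for the part of $x$ in the blocks $j\in J$.

**Definition 2.** *Let $\psi_{r,i}$ be column $i$ of $\Psi_r$. The level of index $i$ after round $r$ is*

$$\ell_r(i)=\log\left(1+\frac km\|\psi_{r+1,i}\|^2\right)\quad(0\le r<R),\qquad\ell_R(i)=L\,\mathbf 1\{i\in\hat K\}.$$

*We abbreviate $\ell_r(i_j)$ to $\ell_r^j$.*

The function $\ell_r$ is nonnegative and is determined by the first $r$ rounds. By (5) and the bound on $|\hat K|$,

$$\sum_{i=1}^ne^{\ell_r(i)}\le(1+B+1/\nu)\,n.\tag{6}$$

Let $p_r$ be the density of $(\tilde y_1,\dots,\tilde y_r)$ given $x$. A *test* is a triple $(r,J,q)$, where $J\subset\{1,\dots,k\}$ and $q$ is a probability density for the same samples that depends on $x$ only through $x_{J^c}$.

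**Lemma 2.** *For any fixed list of $e^{\mathcal O(k+\log\lambda)}$ tests, w.h.p. all of them satisfy*

$$\sum_{j\in J}\ell_r^j\le\log\frac{p_r}{q}+\mathcal O(k+\log\lambda).\tag{7}$$

*Proof.* When the samples are drawn from $q$, they are independent of $x_J$ given $x_{J^c}$. Hence

$$E\left[\frac q{p_r}\prod_{j\in J}e^{\ell_r^j}\right]=E_q\prod_{j\in J}\left(\frac1N\sum_{i\in\text{block }j}e^{\ell_r(i)}\right).$$

Each factor on the right is at least one, so we may extend the product to all $k$ blocks. By (6) and the inequality of arithmetic and geometric means, the product is $e^{\mathcal O(k)}$. Markov's inequality and a union bound finish the proof. □

We will discard the few entries that advance unusually fast. Put

$$\kappa=\min\{\sqrt k,\lambda\},\qquad U_0=\log(1+\kappa),\qquad U_r=\lambda^{r(1+1/R)}\quad(r\ge1),$$

$$I_r=\{j:\ \ell_s^j\le U_s\text{ for }0\le s\le r\},\qquad \mu_r=\frac{m_r}{2k\lambda(1-3/\lambda)}.$$

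The numbers $\mu_r$ are uniformly bounded.

**Lemma 3.** *W.h.p., $|I_0|=k-o(k)$ and*

$$\sum_{j\in I_0}\ell_1^j\le k\lambda\,\mu_1\log(1+\gamma_1)+o(k\lambda).\tag{8}$$

*Proof.* By (6), only $\mathcal O(n/\kappa)$ indices have $\ell_0(i)>U_0$. This set does not depend on $x$, so $E|I_0^c|=\mathcal O(k/\kappa)=o(k)$.

Let $\zeta_j=x_{i_j}\psi_{1,i_j}\mathbf 1\{j\in I_0\}$. These vectors are independent and symmetric, and $\|\zeta_j\|^2\le\kappa m/k$. By (5), the matrix $V=\sum_jE\zeta_j\zeta_j^T$ has trace at most $(1+o(1))m_1\gamma_1$.

Apply Lemma 2 to the $2^k$ tests with $r=1$ and $q=\mathcal N(\Psi_1x_{J^c},I+V)$. Since (7) holds for all $J$ at once, we may take $J=I_0$. For this choice,

$$2\log\frac{p_1}q=\log\det(I+V)+\|Z\|^2-\|z_1\|^2,\qquad Z=(I+V)^{-1/2}\Big(z_1+\sum_j\zeta_j\Big).$$

By concavity, the log determinant is at most $m_1\log(1+\gamma_1)+o(m)$. Both squared norms have mean $m_1$, and $\operatorname{Var}\|z_1\|^2=2m_1$. Expanding $\|Z\|^2$ and using independence and symmetry gives

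$$\operatorname{Var}\|Z\|^2\le2m_1+\sum_jE\|(I+V)^{-1/2}\zeta_j\|^4\le2m_1+\frac{\kappa m}{k}\,m_1=o(m^2).$$

So the difference of the squared norms is $o(m)$ w.h.p., and (8) follows. □

In later rounds, the columns on $K$ may be aligned with one another, because the design has learned something about $K$. We handle this by predicting their sum from a small random subset, as in Maurey's empirical method [16].

**Lemma 4.** *W.h.p., uniformly over $2\le r\le R$ and $0\le u\le U_{r-1}$,*

$$\sum_{j\in I_{r-2}:\ \ell_{r-1}^j\le u}\ell_r^j\le k\lambda\,\mu_ru+o(k\lambda^r).\tag{9}$$

*Proof.* Rounding $u$ up changes the right side by $\mathcal O(k\lambda)$. It therefore suffices to treat integers $u\le U_{r-1}+1$.

Given $r$ and $u$, set $c_r=\lambda e^u$ and $c_s=\lambda e^{U_{r-2}}$ for $s<r$. For disjoint sets $J$ and $T$, let $q$ be the density under which each $\tilde y_s$, $s\le r$, has the conditional law

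$$\mathcal N\big(\Psi_s(x_{J^c}+(\lambda-1)x_T),\ c_sI\big)$$

given the earlier rounds. This defines at most $R\,3^k(U_R+2)$ tests. Fix an outcome for which all of them satisfy (7).

Let $S$ be the index set of the sum in (9). Every $j\in S$ satisfies $\|\psi_{s,i_j}\|^2\le mc_s/(k\lambda)$ for $s\le r$. With the outcome held fixed, put each element of $S$ into $T$ independently with probability $1/\lambda$. Let $J=S\setminus T$ and $v=x_J-(\lambda-1)x_T$. The contributions of the different blocks to $v$ are independent with mean zero, so

$$E_T\|\Psi_sv\|^2=(\lambda-1)\sum_{j\in S}\|\psi_{s,i_j}\|^2\le mc_s.$$

By Markov's inequality, some $T$ satisfies both

$$\sum_{s\le r}\frac{\|\Psi_sv\|^2}{c_s}\le3Rm,\qquad\sum_{j\in T}\ell_r^j\le\frac3\lambda\sum_{j\in S}\ell_r^j .$$

For this $T$, since $c_s\ge2$,

$$\begin{aligned}\log\frac{p_r}q&=\sum_{s\le r}\left(\frac{m_s}2\log c_s+\frac{\|\Psi_sv+z_s\|^2}{2c_s}-\frac{\|z_s\|^2}2\right)\\&\le\frac{m_ru}2+\frac m2(U_{r-2}+\log\lambda)+3Rm .\end{aligned}$$

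The last two terms are $o(k\lambda^r)$. The left side of (7) is at least $(1-3/\lambda)\sum_{j\in S}\ell_r^j$, which proves (9). □

**Theorem 3.** *Let $x$ have the flat prior, let $m/m^*\to\tau\in(0,\infty)$, and fix $B,\epsilon>0$. Uniformly over schemes with $|\hat K|\le Bk$,*

$$P\big(|K\cap\hat K|>(\tau+\epsilon)k\big)\to0 .$$

*Proof of Theorem 3.* Work on the event where Lemmas 3 and 4 hold. By (8), and by (9) with $u=U_{r-1}$,

$$|I_{r-1}\setminus I_r|\le\frac1{U_r}\sum_{j\in I_{r-1}}\ell_r^j=\mathcal O(k\lambda^{-1/R}),\qquad1\le r<R .$$

Thus $G=\{j\in I_{R-1}:i_j\in\hat K\}$ has size $g=|K\cap\hat K|-o(k)$.

For each $r$, list the numbers $\ell_r^j/\lambda^r$, $j\in G$, in increasing order as $f_r(1)\le\dots\le f_r(g)$. Then $f_R\equiv1$. Apply (9) with $u=\lambda^{r-1}f_{r-1}(h)$. Its sum contains at least $h$ members of $G$, so, uniformly in $h$,

$$\frac1k\sum_{i\le h}f_r(i)\le\mu_rf_{r-1}(h)+o(1).$$

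Since $\sum_{i\le h}i^d\ge h^{d+1}/(d+1)$, downward induction on $r$ gives

$$\mu_{r+1}\cdots\mu_R\,f_r(h)\ge\frac{(h/k)^{R-r}}{(R-r)!}-o(1).$$

Take $r=1$, sum over $h\le g$, and use (8) and then (3):

$$\frac{(g/k)^R}{R!}\le\mu_1\cdots\mu_R\log(1+\gamma_1)+o(1)\le\left(\frac m{2k\lambda}\right)^RC_R+o(1)=\frac{\tau^R}{R!}+o(1).$$

Hence $g\le(\tau+o(1))k$. □

## 4. RECOVERY OF K BY UNEQUAL REFINEMENT

Like the method of [10], our scheme repeatedly shrinks a set of candidate locations for each non-zero entry. The first round is a multiple access code with unknown gains, as in [7]. The later rounds use superposition and successive cancellation [17], so that entries at different levels share the same samples.

### 4.1. Decoding with Unknown Gains

We use the following standard bound [18, Theorem II.13]. A $d\times s$ standard Gaussian matrix with $s\le d$ has smallest singular value at least $\sqrt d-\sqrt s-u$ with probability at least $1-e^{-u^2/2}$.

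**Lemma 5.** *Fix $\eta\in(0,1)$ and $c>0$. Let $M\to\infty$, $\log M=o(\lambda)$ and $d=\Theta(M\lambda)$. Let $(A_g)$ be a finite family of independent standard Gaussian vectors in $\mathbb R^d$, with costs $\beta_g\ge c\lambda$ such that $\sum_ge^{-\beta_g}=\mathcal O(1)$. Write $\beta(T)=\sum_{g\in T}\beta_g$. Suppose that*

$$y=\sum_{g\in S}v_gA_g+z,$$

*where $z$ is an independent standard Gaussian vector, $S$ and $v$ are deterministic, $|S|\le2M$, and*

$$\frac d2\log(1+\|v_J\|^2)\ge(1+\eta)\beta(J)\quad\text{for all }J\subset S.\tag{10}$$

*Let $\operatorname{res}(T)$ be the squared distance from $y$ to the span of $(A_g)_{g\in T}$. Then w.h.p., uniformly in $S$ and $v$, the set $S$ uniquely minimizes*

$$\frac d2\log\operatorname{res}(T)+(1+\eta/3)\beta(T)\tag{11}$$

*over $|T|\le2M$, and the least squares coefficients on $S$ satisfy $\hat v_g/v_g\in[1/2,2]$.*

*Proof.* W.h.p. the smallest squared singular value of $A_S$ is at least $(1-o(1))d$, and $\operatorname{res}(S)\le\|z\|^2\le(1+o(1))d$. Each $\hat v_g-v_g$ is then conditionally Gaussian with variance $\mathcal O(1/d)$. Thus $\max_g|\hat v_g-v_g|^2=\mathcal O((\log M)/d)$ w.h.p.

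Applied to singletons, (10) gives $v_g^2\ge2c\lambda/d$. Hence $\hat v_g=(1+o(1))v_g$ uniformly. For every $J\subset S$,

$$\operatorname{res}(S\setminus J)-\operatorname{res}(S)=\min_{u:\,u_J=0}\|A_S(\hat v-u)\|^2\ge(1-o(1))\,d\,\|v_J\|^2 .$$

Together with (10), this gives

$$\frac d2\log\frac{\operatorname{res}(S\setminus J)}{\operatorname{res}(S)}\ge(1+\eta-o(1))\beta(J).\tag{12}$$

Now write $T=(S\setminus J)\cup F$ with $F\cap S=\emptyset$ and $|T|\le 2M$. The columns in $F$ are independent of $(y,A_S)$. Add them one at a time. Each multiplies the residual by $1-Y$, where $Y$ is conditionally $\operatorname{Beta}(\frac12,\frac{d'-1}2)$ for some $d'\in[d-2M,d]$. The density of $Y$ at $b$ is at most $\sqrt{d/2\pi}\,b^{-1/2}(1-b)^{(d'-3)/2}$.

With $s=(d-2M-3)/2$, it follows that $E(1-Y)^{-s}\le\sqrt d$. By Markov's inequality, the bound

$$s\log\frac{\operatorname{res}(S\setminus J)}{\operatorname{res}(T)}\le(1+\eta/4)\beta(F)+(\eta/4)\beta(J)\tag{13}$$

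fails for some $J$ and some nonempty $F$ with probability at most

$$\prod_{g\in S}\big(1+e^{-\eta\beta_g/4}\big)\left[\prod_g\big(1+\sqrt d\,e^{-(1+\eta/4)\beta_g}\big)-1\right].$$

This tends to zero because $M$ and $d$ are $e^{o(\lambda)}$. For empty $F$, (13) is trivial.

Since $s=(1-o(1))d/2$, (12) and (13) show that the value of (11) at $T$ exceeds its value at $S$ by at least

$$(5\eta/12-o(1))\beta(J)+(\eta/12-o(1))\beta(F).$$

This is positive unless $T=S$. □

### 4.2. Recovery within One Frame

A *frame* is a uniformly random ordered list of $n'$ distinct coordinates. It contains $M=\Omega n'$ non-zero entries on average.

**Lemma 6.** *Fix $\delta>0$, and suppose that $M\to\infty$ and $\log M=o(\lambda)$. Put $m'=(1+\delta)(n'/n)m^*$. There is an $R$-round scheme with rows supported on the frame that uses at most $m'$ samples and at most $m'$ energy, and outputs at most $2M$ indices. W.h.p., uniformly over $\mathcal X$, it outputs exactly the indices of $K$ in the frame, together with their signs.*

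*Proof.* **Parameters.** Let $(t_r)$ attain the maximum in (3). In this proof, set

$$m_r=\lfloor t_rm'\rfloor,\qquad\mu_r=\frac{t_rm'}{2M\lambda},\qquad\gamma_1=\frac1{\nu_o+t_1\nu_s}.$$

The $\mu_r$ are positive constants, and $\mu_1\cdots\mu_R\log(1+\gamma_1)=(1+\delta)^R/R!$.

For an integer $Q$ and $\eta\in(0,1/2)$, define target levels for the classes $c=1,\dots,Q$ by

$$b_R(c)=1+\eta,\qquad b_{r-1}(c)=\frac{(1+\eta)^2}{Q\mu_r}\sum_{c'\le c}b_r(c')\quad(2\le r\le R).\tag{14}$$

Repeated summation shows that the average first-round target is

$$\bar b=\frac1Q\sum_cb_1(c)=\frac{(1+\eta)^{2R-1}}{\mu_2\cdots\mu_R\,Q^R}\binom{Q+R-1}R .$$

Since $Q^{-R}\binom{Q+R-1}R\to1/R!$, we can fix $Q$ large and $\eta$ small so that

$$(1+\eta)^2\,\bar b<(1-2\eta)\,\mu_1\log(1+\gamma_1).\tag{15}$$

Cut the frame into $Q$ classes whose sizes differ by at most one. After round $r$, each non-zero entry of class $c$ will be confined to a known *cell* of size at most

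$$s_r(c)=\big\lceil n'e^{-b_r(c)\lambda^r}\big\rceil .$$

Since $n'=Me^L$, eventually $s_R(c)=1$, so this will identify the support.

Cut class $c$ into cells of size $s_1(c)$, the last possibly smaller. There are at most $2e^{b_1(c)\lambda}$ of them. By Chebyshev's inequality, w.h.p. every class holds at most $(1+\eta)M/Q$ non-zero entries. The expected number of pairs of non-zero entries sharing a cell is $\mathcal O(M^2e^{-b_1(1)\lambda})=o(1)$. Condition on a frame that satisfies the count bounds and has no such pair.

**Round 1.** Give each cell $g$ an independent standard Gaussian vector $A_g\in\mathbb R^{m_1}$. Every coordinate of a cell $g$ of class $c$ receives the column

$$\sqrt{\frac{(1-2\eta)\,b_1(c)}{t_1n'\,\bar b}}\ A_g .$$

Then $\Phi_1\Phi_1^T=\sum_g\omega_gA_gA_g^T$, where $\sum_g\omega_g=(1-2\eta+o(1))/t_1$ and $\max_g\omega_g$ is exponentially small in $\lambda$. The expected squared Frobenius distance of this matrix from its mean is $m_1(m_1+1)\sum_g\omega_g^2=o(1)$.

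Hence w.h.p. $\Phi_1\Phi_1^T\preceq\frac{1-\eta}{t_1}I$. If this fails, the scheme stops without sampling. The energy spent in round 1 is therefore at most $(1-\eta)m'$.

Given $\Phi_1$, the noise is Gaussian with covariance at most $(\sigma_o^2/t_1+\sigma_s^2)I$. The receiver adds Gaussian noise to bring the covariance to exactly this value, and then normalizes it to $I$. Outside the stopping event, the samples now follow the model of Lemma 5, with $S$ the set of occupied cells and

$$\beta_g=b_1(c)\lambda,\qquad v_g^2\ge\frac{(1-2\eta)\gamma_1\beta_g}{M\bar b\lambda}.$$

The count bounds give $\beta(S)\le(1+\eta)M\bar b\lambda$. Using $\log(1+a\gamma_1)\ge a\log(1+\gamma_1)$ for $a\in[0,1]$, we obtain for $J\subset S$

$$\frac{m_1}2\log(1+\|v_J\|^2)\ge(1-o(1))\,\frac{(1-2\eta)\mu_1\log(1+\gamma_1)}{(1+\eta)\bar b}\,\beta(J).$$

By (15), condition (10) holds. So w.h.p. the receiver finds the occupied cells. For each non-zero entry $x_i$, it also obtains an estimate $\alpha$ with $\xi:=x_i/\alpha\in[1/2,2]$. This determines the sign of $x_i$.

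The scheme stops if the decoded list violates a count bound or has some $|\alpha|<1/2$. A scheme that stops outputs nothing.

**Round $r\ge2$: the samples.** Put

$$W_0=1,\qquad W_c=e^{b_{r-1}(c)\lambda^{r-1}/2},\qquad q_c=\left\lfloor\frac{W_c}{m'^2\,W_{c-1}}\right\rfloor,\qquad h=\left\lfloor\frac{(m_r-2M)Q}{(1+\eta)M}\right\rfloor .$$

Since $\log m'=o(\lambda)$, (14) gives

$$h\log q_c=(1+\eta-o(1))\,b_r(c)\lambda^r .$$

We can therefore cut each current cell of class $c$ into subcells of size at most $s_r(c)$, labeled by distinct words in $\{0,\dots,q_c-1\}^h$. We do this by a fixed deterministic rule.

Reserve $2M$ rows as *pilots*, one for each current cell. Assign to each current cell $h$ of the remaining *data* rows, so that no data row serves two cells of the same class. The count bounds make this possible. Unused rows are zero.

Let $u=\sqrt{\eta/(8Qn')}$. For a cell of class $c$ with estimate $\alpha$, the coefficients are as follows.

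- In its pilot row, every coordinate of the cell has coefficient $uW_c/\alpha$.
- In its $j$th data row, a coordinate whose label has $j$th digit $d$ has coefficient $u\,d\,W_c/(q_c\alpha)$.

The cell has at most $2n'/W_c^2$ coordinates, because $\lambda^{r-1}=o(L)$. It thus contributes at most $\eta/Q$ to the energy of any row. Each row has energy at most $\eta$, and the total over all rounds is at most $m'$.

**Round $r\ge2$: decoding.** Suppose that the earlier rounds were decoded correctly, and divide the samples by $u$. The observation noise in a sample is a sum of at most $Q$ terms $\langle a,w_o\rangle/\alpha$, with $|\alpha|\ge1/2$ and $\|a\|^2\le2n'$.

The $\mathcal O(m')$ vectors $a$ that occur are determined by the true cells, and hence by the frame. Each $\langle a,w_o\rangle$ is Gaussian with variance $\mathcal O(M)$, and so is each rescaled sampling error. W.h.p. all these variables are $\mathcal O(\sqrt{Mm'})=o(m')$. Thus every sample has error at most $m'$.

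The pilot of a cell of class $c$ equals $\xi W_c$ up to this error. It gives an estimate $\tilde\xi\in[1/4,3]$ with $|\tilde\xi-\xi|\le m'/W_c$. A data sample therefore has the form

$$\sum_c\tilde\xi_c\,d_c\,\frac{W_c}{q_c}+e,\qquad|e|\le(Q+1)m',$$

where the sum is over the classes served by the row and the $d_c$ are the unknown digits.

Consider the highest class $c$ present. Consecutive values of $d_c$ change the sum by at least $m'^2W_{c-1}/4$. The lower classes and the error contribute at most $3QW_{c-1}+(Q+1)m'$, which is eventually less than half of this step. Rounding thus recovers $d_c$. Subtracting its term and repeating recovers every digit.

So w.h.p. each non-zero entry is placed in the correct subcell. If a decoded word is not a label, the scheme stops. Induction on $r$ completes the proof. □

### 4.3. Recovery of the Whole Signal

*Proof of Theorem 1.* **Upper bounds.** Fix $\delta>0$ and take $n'=\lceil\min\{\sqrt k,\lambda\}/\Omega\rceil$. Then $n'/n\to0$, and Lemma 6 applies. Cut $F=\min\{\lfloor m/m'\rfloor,\lfloor n/n'\rfloor\}$ disjoint frames from a random permutation of the coordinates. Run the scheme of Lemma 6 on all of them in parallel, which respects (2).

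The expected fraction of $K$ left outside the frames is

$$1-\frac{Fn'}n\to\max\left\{1-\frac\tau{1+\delta},\,0\right\}.$$

The number of non-zero entries in a frame has second moment $\mathcal O(M^2)$, and a frame outputs at most $2M$ indices. By the Cauchy–Schwarz inequality, decoding failures cause $o(M)$ expected errors per frame, and $o(k)$ in total.

For the squared error, let $\hat x$ equal the decoded sign on $\hat K$ and zero elsewhere. The same count applies. Letting $\delta\to0$ proves the upper bounds in (a).

If $\tau>1$ and $\log k=o(\lambda)$, apply Lemma 6 with $n'=n$ and $\delta<\tau-1$. This gives the second claim in (b).

**Lower bounds.** Replacing $\hat K$ by the empty set whenever $|\hat K|>2k$ does not increase $|K\triangle\hat K|$. Theorem 3 with $B=2$ then gives $\liminf D_{\rm supp}\ge1-\tau$, as well as the first claim in (b).

For the squared error, let $\hat x$ be the posterior mean. It satisfies $|\hat x_i|\le1$ and $\sum_i|\hat x_i|\le k$, so the set $\hat K=\{i:|\hat x_i|>\epsilon\}$ has size at most $k/\epsilon$. By Theorem 3 with $B=1/\epsilon$,

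$$E\|x-\hat x\|^2=k-E\langle x,\hat x\rangle\ge k-E|K\cap\hat K|-\epsilon k\ge(1-\tau-\epsilon-o(1))\,k .$$

Letting $\epsilon\to0$ completes the proof. □
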